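\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[parfill]{parskip}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\tA}{\widetilde A}
\newcommand{\HOC}{\textsf{HOC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\para}[1]{\vspace{2pt}\noindent\textbf{#1}\hspace{6pt}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{requirement}[theorem]{Requirement}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Convexity is Enough to Prove\\ Exact Fairness Calibration with Weak Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

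\begin{abstract}
An auditor who cannot see a sensitive attribute often has several inaccurate predictions of it. \citet{zhu2022weak} showed that three such proxies, if informative and conditionally i.i.d., let a calibration algorithm compute group fairness exactly. Their proof rests on Kruskal's theorem on tensor decompositions, and the standard shortcut rests on simultaneous diagonalization. We give a self-contained proof that uses neither. Applying one test function to two of the proxies produces a square. Since squares are nonnegative, any two transition matrices that fit the data have rows in each other's convex hull, so they have the same rows. We also make the hypotheses of the theorem precise, show by examples that weaker readings are false, and cover the case in which proxy errors vary with the audited model's prediction.
\end{abstract}

\section{Introduction}

Group fairness metrics compare a model's predictions across the values of a sensitive attribute. When that attribute is missing, substituting a proxy for it biases the comparison \citep{chen2019}. The main theorem of \citet[Theorem~4.6]{zhu2022weak} says that three weak proxies are enough to remove the bias. Their algorithm fits the proxies' transition matrix to the observed patterns of agreement and then inverts it.

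The difficulty is to show that the fit is unique. Zhu et al.\ import this fact from \citet{liu2022}, who derive it from the theorem of \citet{kruskal1977}. They then combine it with an error bound proved through the Woodbury identity. The standard short replacement for Kruskal's theorem is the Jennrich--Harshman argument \citep{harshman1970}; see \citet[Lemma~1 and Corollary~2]{rhodes2010}. It inverts a combination of slices of the probability tensor, forms a commuting family of matrices, shows that their joint eigenspaces are lines, and matches the eigenvectors and scalings of two fits.

This paper takes up two questions. (1) How little is needed to prove exactness? (2) Under which reading of the hypotheses is exactness true? Our answers are the following.
\begin{itemize}
\item \emph{One identity gives uniqueness.} Equation~\eqref{eq:key} writes each true row as a convex combination of the fitted rows, and symmetry gives the converse (Lemma~\ref{lem:simplex}). The proof needs no eigenvectors, whitening, generic choices or rank computations for slices. Beyond the notion of a basis, it uses only that a simplex determines its vertices.
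\item \emph{Exactness follows directly.} We obtain the theorem for any number of groups and classes, without a perturbation bound (Theorem~\ref{thm:main}). Sections~\ref{sec:simplex} and~\ref{sec:guarantee} contain the whole proof.
\item \emph{The hypotheses need care.} Zhu et al.\ use independence both in the whole population and within each predicted class, and we assume it in the same two places. If either is omitted, the statement is false (Proposition~\ref{prop:false}). When the groups can be labeled unambiguously, a one-line change to the algorithm removes the need for the first (Theorem~\ref{thm:local}).
\end{itemize}

Section~\ref{sec:pre} recalls the algorithm and its requirements, and Section~\ref{sec:false} explains how they must be read. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:conclusion} discusses scope. The appendices treat the other fairness metrics and the supplementary statements.

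\section{Preliminaries}\label{sec:pre}

Let $X$ be the feature, $Y\in[K]$ the label, and $A\in[M]$ the unobserved sensitive attribute, with $M\ge2$. Write $F=f(X)\in[K]$ for the prediction of the audited model. We assume $\PP(A=a,F=k)>0$ for all $a,k$, as is needed to define the local transition matrices below. Put
\[
p[a]=\PP(A=a),\qquad q_k[a]=\PP(A=a\mid F=k),\qquad H[a,k]=\PP(F=k\mid A=a).
\]
For a vector $v$, let $\Lambda_v$ be the diagonal matrix with diagonal $v$.

\begin{definition}[Demographic Parity]
The demographic parity metric of $f$ is
\[
\Delta(H)=\frac{1}{M(M-1)K}\sum_{k\in[K]}\ \sum_{a,a'\in[M]}\big|H[a,k]-H[a',k]\big|.
\]
\end{definition}
Equalized odds and equalized opportunity reduce to this case (Appendix~\ref{app:metrics}).

\para{Proxies and Transition Matrices.}
The proxies are $\tA_c=g_c(X)\in[M]$ for $c=1,2,3$. They will always have the same law given $(A,F)$, and $\tA$ denotes any one of them. The global and local transition matrices are
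\[
T[a,j]=\PP(\tA=j\mid A=a),\qquad T_k[a,j]=\PP(\tA=j\mid A=a,F=k).
\]
The vector $z_k[j]=\PP(\tA=j,F=k)$ is observable; Zhu et al.\ write it as $\Lambda_{\tilde p}\widetilde H[:,k]$. By total probability,
\begin{equation}\label{eq:total}
z_k=T_k^\top\Lambda_p\,H[:,k].
\end{equation}

\para{Consensus Equations.}
Given a law $P$ of $(\tA_1,\tA_2,\tA_3)$, the estimator \HOC\ \citep{zhu2021} returns a probability vector $r\in\RR^M$ and a matrix $S$ whose rows $s_1,\dots,s_M$ are probability vectors in $\RR^M$, such that
\begin{equation}\label{eq:hoc}
P[i,j,l]=\sum_{b\in[M]} r[b]\,s_b[i]\,s_b[j]\,s_b[l]\qquad\text{for all }i,j,l\in[M].
\end{equation}
Its first- and second-order equations are marginals of these. As in the original theorem, probabilities are population values and the equations are solved exactly.

Equation~\eqref{eq:hoc} does not determine the order of the rows, so a convention is needed. We list the rows, with their weights, in the order that maximizes $\tr S$, breaking ties by the lexicographic order on $S$. For Theorem~\ref{thm:main}, any rule that depends only on the set of rows would do.

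Algorithm~\ref{alg:cal} combines Algorithms~1 and~2 of \citet{zhu2022weak} for three proxies.

\begin{algorithm}[ht]
\caption{Fairness calibration \citep{zhu2022weak}}\label{alg:cal}
\begin{algorithmic}[1]
\STATE $(\widehat T,\hat p)\leftarrow\HOC\big(\text{law of }(\tA_1,\tA_2,\tA_3)\big)$
\STATE $(\widehat T_k,\hat q_k)\leftarrow\HOC\big(\text{law of }(\tA_1,\tA_2,\tA_3)\text{ given }F=k\big)$ for each $k\in[K]$
\STATE $\widehat H[:,k]\leftarrow(\widehat T_k^\top\Lambda_{\hat p})^{-1}z_k$ for each $k\in[K]$
\STATE \textbf{Output:} $\Delta(\widehat H)$
\end{algorithmic}
\end{algorithm}

\para{Requirements.}
The hypotheses are Requirements~4.2 and~4.3 of \citet{zhu2022weak}.

\begin{requirement}[Informativeness]\label{req:inf}
Every $T_k$ is nonsingular, and for all $a,k$ at least one of the following holds:
\[
(\alpha)\ \ T_k[a,a]>\PP(\tA=a\mid F=k);\qquad
(\beta)\ \ T_k[a,a]>T_k[a,a']\ \text{ for all }a'\ne a.
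\]
\end{requirement}

\begin{requirement}[Independence]\label{req:iid}
The proxies are i.i.d.\ given $A$ in each population passed to \HOC. That is, they are
\[
\textup{(G)}\ \text{i.i.d.\ given }A,\qquad\text{and}\qquad
\textup{(L)}\ \text{i.i.d.\ given }(A,F).
\]
\end{requirement}

\section{Weaker Readings Can Fail}\label{sec:false}

The wording of the original independence requirement mentions only conditioning on $A$. It is applied, however, to both kinds of call. The consensus equation in Section~4.1 of \citet{zhu2022weak} uses (L), and those in their Appendix~C.3 use (G). We have written out both because neither can be dropped.

\begin{proposition}[Both Forms of Independence are Needed]\label{prop:false}
Each of the following occurs under Requirement~\ref{req:inf}.
\begin{enumerate}
\item[(a)] Two distributions satisfy \textup{(G)} and have the same law of $(X,Y)$, but different disparities.
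\item[(b)] A distribution with $M=2$ satisfies \textup{(L)}, but Algorithm~\ref{alg:cal} returns the wrong disparity.
\item[(c)] Two distributions with $M=3$ satisfy \textup{(L)} and have the same law of $(X,Y)$, but different disparities.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:false}. In (a) and (c), no algorithm can be exact. The failure in (b) comes from Line~1 alone, and Theorem~\ref{thm:local} repairs it. The proof of the main theorem does not use this section.

\section{Convexity Suffices}\label{sec:main}

\subsection{Uniqueness of the Fit}\label{sec:simplex}

\begin{lemma}[Two Fits Span One Simplex]\label{lem:simplex}
Let $t_1,\dots,t_M$, $s_1,\dots,s_M$, $q$ and $r$ be probability vectors in $\RR^M$. Suppose that the $t_a$ are linearly independent, that every $q[a]$ is positive, and that
\begin{equation}\label{eq:two}
\sum_a q[a]\,t_a[i]\,t_a[j]\,t_a[l]=\sum_b r[b]\,s_b[i]\,s_b[j]\,s_b[l]\qquad\text{for all }i,j,l.
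\end{equation}
Then, after reordering the pairs $(s_b,r[b])$, we have $s_a=t_a$ and $r[a]=q[a]$ for all $a$.
\end{lemma}

\begin{proof}
Fix $a$, and choose $u\in\RR^M$ with $\langle t_a,u\rangle=1$ and $\langle t_{a'},u\rangle=0$ for $a'\ne a$. Multiply \eqref{eq:two} by $u[i]u[j]$ and sum over $i,j$:
\begin{equation}\label{eq:key}
\boxed{\;q[a]\,t_a=\sum_b r[b]\,\langle s_b,u\rangle^2\,s_b.\;}
\end{equation}
The coefficients on the right are nonnegative, and adding coordinates shows that they sum to $q[a]$. So each $t_a$ is a convex combination of those $s_b$ with $r[b]>0$.

These $s_b$ therefore span $\RR^M$. Hence all $M$ weights $r[b]$ are positive and the $s_b$ are linearly independent. We may now exchange the two sides of \eqref{eq:two}, and find that each $s_b$ is a convex combination of the $t_a$.

The two families thus span the same simplex, and each is its set of vertices. Reorder so that $s_a=t_a$ for all $a$. Then \eqref{eq:key} reads $q[a]t_a=r[a]t_a$.
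\end{proof}

\para{Insights.}
The proof shows what each proxy is for. Since $\EE[u[\tA]\mid A]$ is the indicator of $A=a$, one proxy can stand in for membership of group $a$. Under a competing fit, this conditional mean might be negative. The second proxy squares it, and the third supplies the row being averaged.

\subsection{Theoretical Guarantee}\label{sec:guarantee}

\begin{theorem}[Exact Calibration; Theorem~4.6 of \citealp{zhu2022weak}]\label{thm:main}
Suppose three proxies satisfy Requirements~\ref{req:inf} and~\ref{req:iid}. Then Algorithm~\ref{alg:cal} is well defined, $\widehat H=\Pi H$ for a permutation matrix $\Pi$, and
\[
\boxed{\;\Delta(\widehat H)=\Delta(H).\;}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: all calls have the same transition matrix.}
Fix $a,j$ and condition on $A=a$. The random variable $T_F[a,j]$ has mean $T[a,j]$. Its second moment is $\PP(\tA_1=\tA_2=j\mid A=a)$ by (L), and this equals $T[a,j]^2$ by (G). Its variance is therefore zero, so $T_k=T$ for every $k$. In particular, $T$ is nonsingular.

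\emph{Step 2: all calls find it.}
By (G), the pair $(T,p)$ solves \eqref{eq:hoc} in Line~1. By (L), the pair $(T,q_k)$ solves it in Line~2. By Lemma~\ref{lem:simplex}, every call returns the rows of $T$ with their true weights. The order depends only on the set of rows, so a single $\Pi$ satisfies $\hat p=\Pi p$ and $\widehat T_k=\Pi T_k$ for all $k$.

\emph{Step 3: calibration.}
The matrix $\widehat T_k^\top\Lambda_{\hat p}=T_k^\top\Lambda_p\Pi^\top$ is invertible, and \eqref{eq:total} gives
\[
\widehat H[:,k]=\Pi\,(T_k^\top\Lambda_p)^{-1}z_k=\Pi H[:,k].
\]
Permuting rows does not change $\Delta$.
\end{proof}

Of Requirement~\ref{req:inf}, this proof used only nonsingularity.

\subsection{Further Guarantees}

\para{Errors that Depend on the Prediction.}
Step~1 shows that (G) and (L) together make the proxies independent of $F$ given $A$. Zhu et al.\ also aim to allow matrices $T_k$ that differ. The same proof covers this case if the prior is pooled from the local calls and the groups can be matched across calls. Parts (b) and (c) of Proposition~\ref{prop:false} show why both provisions are there.

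\begin{theorem}[Exact Calibration without (G)]\label{thm:local}
Assume Requirement~\ref{req:inf} and \textup{(L)}. Omit Line~1 and use $\hat p=\sum_k\PP(F=k)\,\hat q_k$ in Line~3. If the ordering rule lists the rows of each $T_k$ in their true order, then $\widehat H=H$. The maximum-trace rule does so if $M=2$, or if $(\beta)$ holds for all $a,k$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:simplex} gives $\widehat T_k=T_k$ and $\hat q_k=q_k$. Hence $\hat p=p$, and Step~3 applies with $\Pi=I$.

If $(\beta)$ holds for every row of $T_k$, then moving any row strictly lowers its contribution to the trace. If $M=2$ and $(\alpha)$ holds for some $a$, then
\[
0<T_k[a,a]-\PP(\tA=a\mid F=k)=(1-q_k[a])(\tr T_k-1).
\]
So $\tr T_k$ exceeds $2-\tr T_k$, which is the trace in the other order.
\end{proof}

\para{Fewer Proxies and Inexact Fits.}
Two statements accompany the theorem in \citet{zhu2022weak}: the necessity half of their Lemma~4.4, and the error bound in their Theorem~4.5. Our proof needs neither, but both have short proofs, given in Appendices~\ref{app:two} and~\ref{app:bound}.

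\begin{proposition}[Two Proxies are Too Few]\label{prop:two}
For every $M\ge2$, two proxies satisfying Requirements~\ref{req:inf} and~\ref{req:iid} need not determine $T_k$, even up to the order of its rows.
\end{proposition}

\begin{proposition}[Error Bound]\label{prop:bound}
Run Line~3 with any nonsingular $\widehat T_k$ and any positive $\hat p$. Put $E_k=T_k\widehat T_k^{-1}$ and $D=\Lambda_{\hat p}^{-1}\Lambda_p$. With induced matrix norms,
\[
|\Delta(\widehat H)-\Delta(H)|\le\frac2K\sum_k\|\Lambda_p^{-1}\|_1\,\|\Lambda_pH[:,k]\|_\infty\Big(\|D-I\|_1\|E_k\|_1+\|I-E_k\|_1\Big).
\]
\end{proposition}

\subsection{Guidelines for Practitioners}

\begin{itemize}
\item[i)] Justify independence within each predicted class. It can fail when the audited model uses the proxies' inputs, as in Proposition~\ref{prop:false}(a).
\item[ii)] Pool the prior from the local calls if proxy errors may vary with the prediction.
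\item[iii)] With three or more groups, do not rely on $(\alpha)$ alone to match groups across calls.
\end{itemize}

\section{Related Work}\label{sec:related}

\para{Evaluation with Proxies.}
\citet{chen2019} analyze the bias of proxy-based disparities, and \citet{kallus2022} show that disparities are generally unidentified without further assumptions. The calibration algorithm, identity~\eqref{eq:total}, and the statements of Theorem~\ref{thm:main} and Proposition~\ref{prop:bound} are due to \citet{zhu2022weak}. The \HOC\ estimator, with a uniqueness theorem for it, is due to \citet{zhu2021}. \citet{liu2022} prove that three noisy labels are necessary and sufficient. Among recent works on multiple imperfect measurements, \citet{egami2026} obtain identification from Kruskal's theorem, and \citet{hanada2026} use explicit moment formulas for two classes.

\para{Identifiability of Latent Classes.}
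The statement of Lemma~\ref{lem:simplex} is classical. It follows from Kruskal's theorem \citep{kruskal1977,allman2009}, which has later proofs by \citet{rhodes2010}, \citet{lovitz2023} and \citet{bhargava2026}, among others. It also follows from simultaneous diagonalization \citep{harshman1970}, or from whitening and orthogonal tensor decomposition \citep{anandkumar2014}. \citet{vandermeulen2019} prove it for general sample spaces using Hilbert space tensor products, and show that two samples do not suffice. These works give more than is needed here, such as decomposition algorithms or results for views with different laws.

The ingredients of our proof also have precedents. The vector $u$ is a column of the inverse transition matrix, as in loss correction \citep{natarajan2013,patrini2017}. Contracting a tensor twice with one vector is the step iterated in the tensor power method \citep{anandkumar2014}. Identifying components as extreme points is familiar from nonnegative matrix factorization and topic models \citep{donoho2003,blum2016}, where it relies on separability or pure samples. Here the square in \eqref{eq:key} gives both inclusions of convex hulls without such an assumption. We have not seen this argument elsewhere, though one so elementary may have been noticed before.

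\section{Conclusions and Discussions}\label{sec:conclusion}

Exact calibration with three weak proxies follows from the nonnegativity of a square and the fact that a simplex determines its vertices. The square arises because the proxies share a transition matrix, so the argument does not replace Kruskal's theorem in general. Like the original result, Theorem~\ref{thm:main} concerns population probabilities and exact solutions. It makes no claim about sampling error or the convergence of a numerical solver.

\appendix

\section{More Fairness Definitions}\label{app:metrics}

Let $H_y[a,k]=\PP(F=k\mid A=a,Y=y)$. The equalized odds and equalized opportunity metrics are, respectively,
\[
\frac1K\sum_{y\in[K]}\Delta(H_y)
\qquad\text{and}\qquad
\frac1{M(M-1)}\sum_{a,a'}\big|H_y[a,1]-H_y[a',1]\big|\quad\text{at }y=1.
\]
Suppose the hypotheses of Theorem~\ref{thm:main} or Theorem~\ref{thm:local} hold under each law $\PP(\cdot\mid Y=y)$, and run the corresponding algorithm on that law. It returns $H_y$ up to a row permutation. Neither metric changes under such permutations, so both are computed exactly.

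The prior used here is $\PP(A=\cdot\mid Y=y)$, as the calibration formula of \citet{zhu2022weak} requires. Their Algorithm~3, as printed, reads it from a call on $\{F=k,Y=y\}$. It should come from the call on $\{Y=y\}$, or from pooling over $k$.

\section{Proofs of the Supplementary Statements}

In every example, $X$ is the tuple consisting of the proxies and $F$, the maps $g_c$ and $f$ are its coordinates, and $Y$ is independent of everything else.

\subsection{Proof for Proposition~\ref{prop:false}}\label{app:false}

\begin{proof}
Take $K=2$ throughout.

\para{Part (a).}
Let $A$ be uniform on $\{1,2\}$, and let the proxies be i.i.d.\ given $A$, each correct with probability $3/4$. Put $\sigma=1$ if $A=1$ and $\sigma=-1$ otherwise. Let $m=\EE[\sigma\mid\tA_1,\tA_2,\tA_3]$, which is symmetric in the proxies and satisfies $|m|<1$. Define two distributions by
\[
\PP(F=1\mid A,\tA_1,\tA_2,\tA_3)=\tfrac12+\tfrac{\sigma}{8}
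\qquad\text{and}\qquad
\PP(F=1\mid A,\tA_1,\tA_2,\tA_3)=\tfrac12+\tfrac{m}{8}.
\]
Both satisfy (G). Both give $\PP(F=1\mid\tA_1,\tA_2,\tA_3)=\frac12+\frac m8$, so they have the same law of $X$.

The displayed probabilities lie in $[\frac38,\frac58]$, so Bayes' rule gives $T_k[a,a]/T_k[a,a']\ge3\cdot\frac35>1$ for $a'\ne a$. Thus $(\beta)$ holds and $\det T_k=\tr T_k-1>0$. The disparity is $|H[1,1]-H[2,1]|=2\,|\EE[\sigma\mathbf 1_{F=1}]|$. It equals $\frac14$ in the first case and $\frac14\EE[m^2]<\frac14$ in the second.

\para{Part (b).}
Let (L) hold with
\[
\big(\PP(A=a,F=k)\big)_{a,k}=\frac15\begin{pmatrix}1&2\\1&1\end{pmatrix},\qquad
T_1=\begin{pmatrix}1&0\\ \frac12&\frac12\end{pmatrix},\qquad
T_2=\begin{pmatrix}\frac12&\frac12\\0&1\end{pmatrix}.
\]
Both transition matrices have trace $\frac32>1$, so they are nonsingular and satisfy $(\alpha)$. Line~2 returns them by Lemma~\ref{lem:simplex}. The true disparity is $|\frac13-\frac12|=\frac16$.

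Code the proxy values $1,2$ as $+1,-1$. In the whole population, products of one, two and three distinct proxies have means $0$, $\frac25$ and $0$, and these means determine the joint law. The equal mixture of two i.i.d.\ laws with means $\pm\sqrt{2/5}$ has the same moments. By Lemma~\ref{lem:simplex}, Line~1 returns $\hat p=(\frac12,\frac12)$, whereas $p=(\frac35,\frac25)$. Hence $\widehat H[a,k]=2\,\PP(A=a,F=k)$, and the output is $\frac15\ne\frac16$.

\para{Part (c).}
Read group indices modulo $3$. Let $B$ have law $(\frac12,\frac14,\frac14)$, and let $F$ be uniform and independent of $B$. Given $(B,F)$, draw the proxies independently and uniformly from $\{B,B+1\}$. In the first distribution set $A=B$. In the second set $A=B$ when $F=1$ and $A=B+1$ when $F=2$.

Both satisfy (L) and have the same law of $X$. In both, $\det T_k=\frac14$ and $T_k[a,a]=\frac12>\frac38\ge\PP(\tA=a\mid F=k)$, so Requirement~\ref{req:inf} holds. The first has disparity zero. The second has $H[1,1]=\frac23$ and $H[2,1]=\frac13$, so its disparity is positive.
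\end{proof}

The first distribution in (c) also satisfies (G), and it shows why Theorem~\ref{thm:main} needs an ordering convention. If each call could return any order allowed by $(\alpha)$, the call on $F=2$ alone could return the shifted one. This would give the nonconstant column $\widehat H[a,2]=p[a-1]/(2p[a])$, although the true disparity is zero.

\subsection{Proof for Proposition~\ref{prop:two}}\label{app:two}

\begin{proof}
Let $F$ be uniform and independent of $(A,\tA_1,\tA_2)$, and let the two proxies be i.i.d.\ given $A$. For $M=2$, compare
\[
p=(0.5,0.5),\quad T=\begin{pmatrix}0.7&0.3\\0.3&0.7\end{pmatrix}
\qquad\text{with}\qquad
p'=(0.2,0.8),\quad T'=\begin{pmatrix}0.9&0.1\\0.4&0.6\end{pmatrix}.
\]
Both matrices are nonsingular and satisfy $(\beta)$. In both models, each agreeing pair of proxy values has probability $0.29$ and each disagreeing pair has probability $0.21$. For $M>2$, halve both priors and divide the remaining mass equally among $M-2$ further groups on which the proxies are always correct.
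\end{proof}

This necessity concerns the matrices $T_k$ that the algorithm estimates. The disparity alone can be found from two proxies under the same requirements, with $F$ acting as a third view, as in \citet{hui1980}. Indeed, Step~1 used only two proxies. So the observable matrix $C_k[i,j]=\PP(\tA_1=i,\tA_2=j,F=k)$ equals $T^\top\Lambda_p\Lambda_{H[:,k]}T$, and $(\sum_{k'}C_{k'})^{-1}C_k=T^{-1}\Lambda_{H[:,k]}T$. Its eigenvalues are the entries of $H[:,k]$, and these multisets determine $\Delta(H)$.

\subsection{Proof for Proposition~\ref{prop:bound}}\label{app:bound}

\begin{proof}
By \eqref{eq:total}, $\widehat H[:,k]=\Lambda_{\hat p}^{-1}E_k^\top\Lambda_pH[:,k]$. Hence
\[
\widehat H[:,k]-H[:,k]=\Lambda_p^{-1}\big[(D-I)E_k^\top+(E_k-I)^\top\big]\Lambda_pH[:,k].
\]
For each $k$, each of the $M(M-1)$ terms of $\Delta$ with $a\ne a'$ changes by at most twice the $\ell_\infty$ norm of this vector. The bound follows from submultiplicativity and the identity $\|W^\top\|_\infty=\|W\|_1$, since $\Lambda_p$ and $D$ are diagonal.
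\end{proof}

\end{document}
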